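# The optimal sampling design for averaging strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard method in one-shot optimization evaluates $\lambda$ points and returns the mean of the $\mu$ best. For functions that are quadratic at their optimum up to a remainder of order $\alpha>2$, Meunier, Legheraba, Chevaleyre and Teytaud obtained regret $O(\lambda^{-2(\alpha-1)/(d+2\alpha-4)})$ with independent uniform samples. We determine how far other samples can improve this rate. In fixed dimension $d\ge2$, over all deterministic or random designs and all $\mu$ chosen before the evaluations, the best worst-case regret is

$$\Theta\Big(\lambda^{-\frac{2(\alpha-1)(d+1)}{d(d+2\alpha-3)}}\Big).$$

Jittered sampling attains it. The lower bound follows from a theorem on irregularities of distribution for the centroid of the $\mu$ nearest neighbours, valid for every finite point set on average over the query point and the metric. We also show that smooth nonnegative rank weights, combined with higher-order stratification, beat this bound and reach $O(\lambda^{-2-1/d})$ on quadratics. With independent uniform samples and $d\ge3$, no nonnegative rank weights improve the original worst-case exponent.

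## 1 Introduction

Suppose that a function $f$ must be minimized from one batch of $\lambda$ evaluations. The averaging strategy ranks the points and returns the mean $\bar X_{(\mu)}$ of the $\mu$ best. Meunier et al. [1] bounded its regret for independent uniform points, when $f$ is quadratic at its optimum up to a remainder of order $\alpha$. They asked whether their rate is optimal and whether rank-dependent weights improve it. Their experiments also use quasi-random points, which their theorem does not cover.

This paper studies what can be gained when the points may be placed in any way. Put

$$\gamma(D)=\frac{2(\alpha-1)}{d}\cdot\frac{D}{D+2(\alpha-2)},$$

which increases with $D$. The rate of [1] is $\lambda^{-\gamma(d)}$. We prove the following bounds on the worst-case regret, for fixed $d\ge2$ and with $\mu$ and the weights chosen before the evaluations.

| Points | Weights | Regret | Exponent for $d=\alpha=3$ |
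|---|---|---|---|
| independent uniform, $d\ge3$ | any nonnegative | $\Omega(\lambda^{-\gamma(d)})$ | $4/5$ |
| **best possible** | **equal** | $\Theta(\lambda^{-\gamma(d+1)})$ | $8/9$ |
| higher-order stratified | smooth nonnegative | $O(\lambda^{-\gamma(2d+1)})$ | $28/27$ |

The main result is the lower bound in the second row.

### 1.1 Related work

**1.1.1 Averaging the best points.** The rate $\lambda^{-1}$ on the sphere function is proved in [2], and [1] treats perturbed quadratics. The same estimator appears in statistics as the best-$r$-points average [3]. Weighted recombination is standard in evolution strategies [4]. Low-discrepancy designs for one-shot optimization are advocated in [5, 6]. We know of no earlier sharp rate for averaging over general designs.

**1.1.2 Irregularities of distribution.** Beck [7] and Montgomery [8] showed that any $n$ points miscount balls by at least $cn^{1/2-1/(2d)}$ in root mean square, and jittered sampling matches this order. See [9, 10] for recent work. These bounds concern linear statistics of test sets fixed in advance, and they use more than one radius.

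Selection of the $\mu$ best points is different. The selected ellipsoid adapts its size to the design and always contains $\mu$ points, so its count does not fluctuate at all. The design may also be tuned to the single value of $\mu$. Our main task is to reduce this nonlinear problem to a linear one without assuming anything about the design. The Fourier argument that finishes the proof is in the spirit of [7, 8].

**1.1.3 Tools.** The link between nearest-neighbour centroids and the gradient of a semiconcave function is familiar from the distance to a measure [11]. Relations (5) and (6) below are analogues of John's equations in integral geometry [12]. The stratified designs are Haber's stochastic quadrature formulas [13], and we analyse them with Hoeffding's decomposition of U-statistics.

### 1.2 Outline

Section 2 defines the problem and Section 3 collects technical lemmas. Section 4 proves the centroid bound. Section 5 deduces the optimal rate for equal weights, and Section 6 treats rank-dependent weights.

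## 2 Beyond independent sampling

We write $B(x,t)$ for the closed Euclidean ball and $|y|_H^2=y^THy$. Fix $d\ge2$, $\alpha>2$, $M>0$, $L>1$ and $0<r_0<1$.

**Assumption 1.** *The function $f:B(0,1)\to\mathbb R$ is continuous, and there are $x^\star\in B(0,r_0)$ and a symmetric positive definite $H$ such that, for all $x$,*

$$L^{-1}|x-x^\star|^2\le f(x)\le L|x-x^\star|^2,\qquad \big|f(x)-|x-x^\star|_H^2\big|\le M|x-x^\star|_H^\alpha .$$

Let $\mathcal F$ be the class of these functions. The eigenvalues of $H$ necessarily lie in $[1/L,L]$.

**Remark 1 (Is this the class of [1]?).** It is, with the constants made explicit and the domain rescaled. By [1, Lemma 1], every function considered there lies in $\mathcal F$ for some $M,L,r_0$.

**Definition 1.** A *design* is a random list of $\lambda$ points of $B(0,1)$ whose joint law does not depend on $f$. Deterministic lists and repeated points are allowed.

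We rank the points so that $f(X_{(1)})\le\dots\le f(X_{(\lambda)})$, breaking ties arbitrarily, and put

$$\bar X_{(\mu)}=\frac1\mu\sum_{i\le\mu}X_{(i)},\qquad \rho=(\mu/\lambda)^{1/d}.$$

The regret is $\mathbb E f(\bar X_{(\mu)})$. Positive constants $c,C$ may change from line to line. They may depend on $d,\alpha,M,L,r_0$, but never on $\lambda$, $\mu$, $f$ or the positions of the points.

## 3 Technical lemmas

Let $W^s$ denote the $L^2$ Sobolev space of order $s$. We use two known properties of Bogovskiĭ's solution of the divergence equation.

**Lemma 1** ([14, Lemma III.3.1], [15, (3.13) and Corollary 3.4]).

*(a) Let $O\subset\mathbb R^n$ be open and convex, have diameter at most $D$, and contain a ball of radius $1/D$. Every $g\in L^2(O)$ of mean zero equals $\operatorname{div}V$ for some $V\in W_0^1(O)$ with $\|V\|_{W^1}\le C(n,D)\|g\|_2$. By duality, every $u\in L^2(O)$ with mean $\bar u$ satisfies $\|u-\bar u\|_2\le C(n,D)\|\nabla u\|_{W^{-1}(O)}$.*

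*(b) For each closed ball there is a linear operator $\mathcal B$, acting on distributions supported in that ball, with the following properties. The field $\mathcal Bg$ is supported in the ball, $\|\mathcal Bg\|_{W^{s+1}}\le C_s\|g\|_{W^s}$ for all real $s$, and $\operatorname{div}\mathcal Bg=g$ whenever $\int g=0$.*

Now fix points $x_1,\dots,x_\lambda\in\mathbb R^d$ and $1\le\mu\le\lambda$. For $\theta\in\mathbb R^d$ and positive definite $H$, rank the points by $q(x)=\frac12|x-\theta|_H^2$. Define

$$e(\theta,H)=\frac1\mu\sum_{i\le\mu}x_{(i)}-\theta,\qquad z(\theta,H)=x_{(\mu)}-\theta,\qquad T(\theta,H)=q(x_{(\mu)}).$$

Thus $e$ is the error of averaging on a quadratic, and $T$ is the selection threshold. Let $R(\theta)=\sqrt{2T(\theta,I)}$ be the distance to the $\mu$-th nearest point. It is $1$-Lipschitz.

Put $G=H^{-1}$ and $D_a=\sum_bG_{ab}\,\partial/\partial\theta_b$. Let $\partial_{ab}$ be the derivative in $H$ along $E_{ab}+E_{ba}$, where the $E_{ab}$ are the elementary matrices. With $y=x-\theta$,

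$$D_aq=-y_a,\qquad \partial_{ab}q=y_ay_b,\qquad D_ay_b=-G_{ab}.$$

In particular $T$ is locally Lipschitz, and $\nabla_\theta T=-Hz$ and $\partial_{ab}T=z_az_b$ almost everywhere.

The next identity expresses the gradient of the threshold through derivatives of the error. It holds for every configuration, however irregular.

**Lemma 2.** *If the points are distinct then, in the sense of distributions in $(\theta,H)$,*

$$(d-1)z_a=\sum_{b,k}H_{bk}\big[\partial_{bk}e_a-\partial_{ak}e_b+D_a(z_be_k)-D_b(z_ae_k)\big].\tag{1}$$

*Proof.* We show that the bracket equals $z_aG_{bk}-z_bG_{ak}$. Summing against $H_{bk}$ then gives (1).

In the coordinates $(H\theta,H)$, two points tie on a hyperplane. Three points tie only in codimension two, because quadratic polynomials interpolate arbitrary values at three points. Off these hyperplanes, each of $e$ and $z$ is a locally constant vector minus $\theta$. Direct differentiation there gives $z_aG_{bk}-z_bG_{ak}$. It remains to show that the jumps cancel.

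Consider a generic point of a hyperplane $\phi:=q(x')-q(x)=0$. Put $u=x-x'$ and $m=(x+x')/2-\theta$. Then

$$D_a\phi=u_a,\qquad \partial_{bk}\phi=-(u_bm_k+m_bu_k).$$

Write $[g]$ for the jump of $g$ from $\phi<0$ to $\phi>0$. It contributes $[g](\mathsf X\phi)\delta_0(\phi)$ to the derivative of $g$ along a vector field $\mathsf X$. Only two kinds of exchange affect $e$ or $z$.

If ranks $\mu-1$ and $\mu$ are exchanged, then $[e]=0$ and $[z]=-u$. The coefficient of $\delta_0(\phi)$ is $(-u_au_b+u_bu_a)e_k=0$.

If ranks $\mu$ and $\mu+1$ are exchanged, then $[e]=u/\mu$ and $[z_be_k]=u_b\bar e_k+m_bu_k/\mu$, where $\bar e$ is the mean of the two one-sided values. The first two terms of the bracket contribute $u_k(u_bm_a-u_am_b)/\mu$. The last two contribute $u_k(u_am_b-u_bm_a)/\mu$. The sum is zero. ∎

The next lemma is a local discrepancy bound. One radius suffices because it uses both the count and the first moment.

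**Lemma 3.** *Let $\nu$ be a positive measure on $\mathbb R^d$ of mass at most $K$. Suppose that it gives mass at least $1$ to a set of at most $\mu$ points of $B(0,2)$. Put $N(\theta)=\nu(B(\theta,1))$ and $P(\theta)=\int_{B(\theta,1)}(x-\theta)\,d\nu(x)$. Then*

$$A^2:=\int_{B(0,5)}\big(|N-1|^2+|P|^2\big)\,d\theta\ \ge\ c(d,K)\,\mu^{-1-1/d}.$$

*Proof.* Put $n=d/2$ and $s=|\xi|$. In terms of Bessel functions,

$$\hat N=(2\pi)^ns^{-n}J_n(s)\,\hat\nu,\qquad \hat P=i(2\pi)^ns^{-n-1}J_{n+1}(s)\,\xi\,\hat\nu .$$

Choose a Schwartz function $\psi_0$ with $\hat\psi_0=1$ near $0$, and define

$$(\hat k_0,\hat k_1)=-\tfrac\pi2(2\pi)^{-n}(1-\hat\psi_0)\big(s^{n+1}Y_{n+1}(s),\ i\,s^nY_n(s)\,\xi\big).$$

The Wronskian identity $J_{n+1}Y_n-J_nY_{n+1}=2/(\pi s)$ gives $\nu=\psi_0*\nu+k_0*N+k_1*P$.

By Hankel's expansions, each $\hat k_j$ has the form $\sum_\pm e^{\pm i|\xi|}a_\pm(\xi)$, with symbols $a_\pm$ of order $(d+1)/2$ that vanish near $0$. So convolution with $k_j$ maps $L^2$ to $W^{-(d+1)/2}$. Integration by parts shows that $k_j$ is smooth and rapidly decreasing on $|x|\ge2$. Also $k_0*1=\hat k_0(0)=0$, so we may replace $N$ by $N-1$.

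Split $N-1$ and $P$ into their parts inside and outside $B(0,5)$. The outer parts are bounded by $K+1$. Hence, on $|x|<3$,

$$\nu=\nu_1+\nu_2,\qquad \|\nu_1\|_{W^{-(d+1)/2}}\le CA,\qquad \|\nu_2\|_\infty\le C.$$

For $\ell\le1/4$, take a maximal $\ell$-separated subset $\{p_j\}$ of the given points. Let $\varphi(x)=\sum_j\psi((x-p_j)/\ell)$, where $\psi\ge0$ is smooth, equals $1$ on $B(0,1)$, and is supported in $B(0,2)$. Then $\int\varphi\,d\nu\ge1$.

The summands have bounded overlap, so $\|\varphi\|_{W^t}\le C(\mu\ell^d)^{1/2}\ell^{-t}$ for integers $t\ge0$. Interpolation gives the same bound for $t=(d+1)/2$. Therefore

$$1\le C\mu\ell^d+CA(\mu\ell^d)^{1/2}\ell^{-(d+1)/2}.$$

Take $\ell=c\mu^{-1/d}$ with $c$ small. ∎

Finally, we construct functions whose sublevel sets are balls with moving centres. They let us compute the bias for an arbitrary design.

**Lemma 4.** *For a unit vector $u$, let $\zeta(s)=\kappa\min(s,4)^{\alpha-1}u$. Fix $\kappa>0$ small enough. Then $\zeta$ is $\frac12$-Lipschitz and $|\zeta|\le r_0/2$. For each $x^\star\in B(0,r_0)$ there is $f_{x^\star,u}\in\mathcal F$, with optimum $x^\star$, such that for all $s\ge0$*

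$$f_{x^\star,u}(x)\le s^2\iff|x-x^\star-\zeta(s)|\le s.$$

*The same equivalence holds with strict inequalities.*

*Proof.* The Lipschitz constant and the supremum of $\zeta$ are $O(\kappa)$. Hence $s\mapsto s-|x-x^\star-\zeta(s)|$ increases at rate at least $1/2$. It has a unique zero $s(x)\ge0$, which is Lipschitz in $x$. Put $f_{x^\star,u}(x)=s(x)^2$.

We have $\big|s(x)-|x-x^\star|\big|\le|\zeta(s(x))|\le s(x)/2$, so $s(x)\le2|x-x^\star|$. It follows that $\big|s(x)^2-|x-x^\star|^2\big|\le C\kappa|x-x^\star|^\alpha$. For small $\kappa$ this gives Assumption 1 with $H=I$. ∎

## 4 Bounds for the centroid of nearest neighbours

Let $\mathcal U$ be the open Frobenius ball of symmetric matrices with centre $I$ and radius $\min(1/10,\,1-1/L)$.

**Theorem 1.** *Let $d\ge2$. For every list of $\lambda$ points in $\mathbb R^d$, every $1\le\mu\le\lambda$ and every $\theta_0$ with $R(\theta_0)>0$,*

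$$\int_{\mathcal U}\int_{B(\theta_0,10R(\theta_0))}|e(\theta,H)|^2\,d\theta\,dH\ \ge\ c\,R(\theta_0)^{d+2}\,\mu^{-1-1/d}.$$

The proof replaces the threshold $T(\theta,H)$ by a level $t_0(H)$ that does not depend on $\theta$. Steps 3 to 5 show that the discrepancy at this level is at most a constant times the error $e$. Lemma 3 then applies.

*Proof.* By a small perturbation and dominated convergence, we may assume that the points are distinct. Translate and rescale so that $\theta_0=0$ and $R(0)=1$. Let

$$\nu=\frac1\mu\sum_i\delta_{x_i},\qquad \Omega=\{|\theta|<10\}\times\mathcal U,\qquad \epsilon=\|e\|.$$

Unmarked norms are in $L^2(\Omega)$, and div is taken in $\theta$. We may assume that $\epsilon$ is below a small constant, since otherwise there is nothing to prove.

**Step 1: a priori bounds.** On $\Omega$ we have $|z|\le C$, so $T$ is $C$-Lipschitz. By (1) and $\nabla_\theta T=-Hz$, every field $V\in W^1(\Omega;\mathbb R^d)$ with compact support satisfies

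$$\Big|\int_\Omega\nabla_\theta T\cdot V\Big|\le C\epsilon\|V\|_{W^1(\Omega)}.\tag{2}$$

Take any sequence of normalized configurations with $\epsilon\to0$. By the Arzelà–Ascoli theorem, a subsequence of their thresholds converges uniformly. By (2), the limit does not depend on $\theta$. So for $\epsilon$ below a constant we have $|R(\theta)-1|\le0.1$ on $B(0,10)$.

Every ball of radius $1/2$ centred in $B(0,10)$ then has $\nu$-mass below $1$. The eigenvalues of $H\in\mathcal U$ lie in $[0.9,1.1]$. Consequently

$$\nu(B(0,10))\le C,\qquad 0.8<\sqrt{2T}<1.2\ \text{ on }\Omega .$$

**Step 2: a reference level.** Fix smooth log-concave cutoffs $\chi_1(\theta)$ and $\chi_2(H)$ with values in $[0,1]$. Let $\chi_1$ equal $1$ on $B(0,7)$ and be supported in $B(0,8)$. Let $\chi_2$ equal $1$ on a ball $\mathcal U'$ and have compact support in $\mathcal U$. Such cutoffs are obtained by convolving the indicator of a ball with the standard mollifier. Put $\chi=\chi_1\chi_2$.

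For $0.8\le\sqrt{2t}\le1.2$,

$$\int\chi_1^3\,\nu\{q\le t\}\,d\theta=\int_{|y|_H^2\le2t}p(y)\,dy,\qquad p(y)=\int\chi_1^3(x-y)\,d\nu(x).$$

On $B(0,2)$ we have $p\ge\nu(B(0,1))\ge1$, and $p$ and its derivatives are bounded by constants. So this integral is a smooth function of $(t,H)$, with bounded derivatives and with $t$-derivative at least $c$. By Step 1 it takes the value $\int\chi_1^3$ at a unique $t=t_0(H)$ in this range.

The implicit function theorem gives $\|t_0\|_{C^2}\le C$. It also shows that $\tau_{ab}:=\partial_{ab}t_0$ is the mean of $y_ay_b$ under a probability measure on $\{|y|_H^2=2t_0\}$ whose surface density lies between $c$ and $C$. Hence $cI\preceq\tau\preceq CI$.

For $|\theta|\le8$ define

$$N=\nu\{q\le t_0\},\qquad P=\int_{q\le t_0}(x-\theta)\,d\nu(x).$$

Both are bounded by $C$, and

$$\int\chi_1^3\,(N-1)\,d\theta=0\quad\text{for every }H\in\mathcal U.\tag{3}$$

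Write $\langle g\rangle=\int g(y)\,\delta_0(t_0-q)\,d\nu(x)$, where $y=x-\theta$. This is a well-defined measure in $(\theta,H)$, because $\nabla_\theta q\ne0$ where $q=t_0$. Differentiation gives

$$D_aN=\langle y_a\rangle,\qquad D_bP_a=\langle y_ay_b\rangle-G_{ab}N,$$

$$\partial_{ab}N=\tau_{ab}\langle1\rangle-\langle y_ay_b\rangle,\qquad \partial_{bk}P_a=\tau_{bk}\langle y_a\rangle-\langle y_ay_by_k\rangle .$$

Put $v(H)=t_0^{d/2}(\det H)^{-1/2}$, so that $\partial_{ab}\log v=d\tau_{ab}/(2t_0)-G_{ab}$. The four formulas imply

$$\operatorname{div}P=2t_0\langle1\rangle-dN\ \ge\ -dN,\tag{4}$$

$$(d-1)D_aN=\sum_{b,k}(\tau^{-1})_{bk}\,(\partial_{bk}P_a-\partial_{ak}P_b),\tag{5}$$

$$\partial_{ab}N=\frac{\tau_{ab}}{2t_0}\operatorname{div}P-D_bP_a+N\,\partial_{ab}\log v.\tag{6}$$

Set $\Lambda=\|\chi^2P\|$.

**Step 3: the moment controls the count.** By (5) and (6), every first derivative of $N/v$ is a linear combination of first derivatives of $P$, with coefficients bounded in $C^1$.

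The sets $O_s=\{\chi^4>s\}$, $0<s<1$, are convex, lie in $\Omega$, and contain $\{\chi=1\}$. So Lemma 1(a) applies to them with a uniform constant. Let $m_0$ be the mean of $N/v$ over $\{\chi=1\}$. Replacing the mean over $O_s$ by $m_0$ costs only a constant factor, and we obtain

$$\int_{O_s}|N/v-m_0|^2\le C\int_{O_s}|P|^2 .$$

Integrating over $s$ gives $\|\chi^2(N-m_0v)\|\le C\Lambda$. By (3), $|1-m_0v(H)|\le C\|\chi_1^2(N-m_0v)\|_{L^2(d\theta)}$ for each $H$. Therefore

$$\|\chi^2(N-1)\|\le C\Lambda.\tag{7}$$

**Step 4: testing the identity against the count.** Let $g=\chi^3(N-1)$. Integrate (6) against $\chi_1^3\,d\theta$ and use (3). This gives

$$|\partial_{ab}\log v(H)|\le C\|\chi_1^2P(\cdot,H)\|_{L^2(d\theta)}.$$

Now differentiate $g$, substitute (6), and move $\chi^3$ inside the $\theta$-derivatives. Since $|\nabla\chi^3|\le C\chi^2$, the last bound and (7) show that

$$\partial_{ab}g=\operatorname{div}g_1+g_2\qquad\text{with}\qquad \|g\|+\|g_1\|+\|g_2\|\le C\Lambda .$$

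Define $V(\cdot,H)=\mathcal Bg(\cdot,H)$, using Lemma 1(b) on $B(0,8)$. By (3), $\operatorname{div}V=g$. The case $s=0$ of that lemma bounds $V$ and $\nabla_\theta V$. The case $s=-1$ bounds $\partial_{ab}V=\mathcal B\partial_{ab}g$. Thus $\|V\|_{W^1(\Omega)}\le C\Lambda$, and $V$ has compact support in $\Omega$. Since $t_0$ does not depend on $\theta$, (2) yields

$$\int\chi^3(t_0-T)(N-1)=\int\nabla_\theta T\cdot V\le C\epsilon\Lambda.\tag{8}$$

**Step 5: the error controls the moment.** Define the Lipschitz function

$$\Gamma=\int_T^{t_0}\big(\nu\{q\le t\}-1\big)\,dt=\int(t_0-q)_+\,d\nu-t_0+\frac1\mu\sum_{i\le\mu}q(x_{(i)}).$$

The first integrand is nondecreasing in $t$, negative for $t<T$, and nonnegative for $t\ge T$. Hence

$$0\le\Gamma\le(t_0-T)(N-1).$$

The second expression gives $\nabla_\theta\Gamma=H(P-e)$. Test (4) against the nonnegative function $\chi^4\Gamma$. As $N$ and $P$ are bounded, we get

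$$\int\chi^4\,P\cdot H(P-e)\le d\int\chi^4N\Gamma+\int|\nabla_\theta\chi^4|\,|P|\,\Gamma\le C\int\chi^3\Gamma\le C\epsilon\Lambda,$$

where the last step is (8). By the Cauchy–Schwarz inequality, $\Lambda^2\le C\epsilon\Lambda$. With (7), this proves

$$\|\chi^2(N-1)\|+\|\chi^2P\|\le C\epsilon.\tag{9}$$

**Step 6: conclusion.** Fix $H\in\mathcal U'$ and put $S=(2t_0)^{-1/2}H^{1/2}$. Its eigenvalues lie in $[3/4,4/3]$. Apply Lemma 3 to the image of $\nu|_{B(0,10)}$ under $S$. For $|\theta|\le7$, the count and moment of this image at $S\theta$ are $N$ and $SP$. Also $S^{-1}B(0,5)\subset B(0,7)$. Therefore

$$\int_{B(0,7)}\big(|N-1|^2+|P|^2\big)\,d\theta\ge c\mu^{-1-1/d}.$$

Integrating over $\mathcal U'$ and using (9) gives $\epsilon^2\ge c\mu^{-1-1/d}$. ∎

## 5 Convergence rates for the best design

### 5.1 Upper bound

A *block of degree $s$* is a random set of $n$ almost surely distinct points in a cube, with two properties. Each point is uniform in the cube. Almost surely, the mean over the block of every polynomial of degree at most $s$ equals its mean over the cube.

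One uniform point is a block of degree $0$. Adding its reflection in the centre gives degree $1$. For general $s$ we randomly rotate a spherical rule, a standard device in stochastic integration. By [16], there is a finite set $\{p_j\}\subset S^2$ that averages all polynomials of degree at most $s$ exactly. If $u$ is uniform on $S^2$, Archimedes' theorem shows that $\{u\cdot p_j\}$ is a block of degree $s$ in $[-1,1]$. The Cartesian product of $d$ independent copies is a block in the cube.

**Definition 2.** Tile $\mathbb R^d$ by a grid of cubes of volume $n\operatorname{vol}(B(0,1))/\lambda$. The *stratified design of degree $s$* puts an independent block of degree $s$ in each cube contained in $B(0,1)$. Any remaining points are placed on the unit sphere. The case $s=0$, $n=1$ is *jittered sampling*.

Both of our upper bounds use the following normalization. Fix $f\in\mathcal F$ and put

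$$r=\mu^{1/d},\qquad \beta=\big(\lambda/\sqrt{\det H}\big)^{1/d},\qquad y=\beta H^{1/2}(x-x^\star),\qquad F=\beta\sqrt f .$$

In the variable $y$, the cubes become cells of diameter at most a constant $C_0$. The intensity of the blocks becomes the multiple $\mathfrak m$ of Lebesgue measure with $\mathfrak m(B(0,t))=t^d$. Also $|y|/L\le F\le L|y|$.

Assume $\rho\le c_0$ for a small constant $c_0$, and put $r_1=L^2(r+C_0)\le Cr$. Then every cell meeting $B(0,r_1)$ carries a block, and no leftover point lies in that ball. For the analysis we discard the leftover points and put independent blocks in all other cells.

The ball $B(0,r+C_0)$ contains all cells meeting $B(0,r)$, hence at least $\mu$ points. So the $\mu$ best points of the design, ranked either by $F$ or by $|y|$, lie in $B(0,r_1)$. On that ball Assumption 1 gives

$$\big|F-|y|\big|\le\delta:=Cr\rho^{\alpha-2}\le r.\tag{10}$$

If $f$ is quadratic we may take $\delta=0$. A sphere of radius $O(r)$ meets $O(r^{d-1})$ cells. Finally, $f(x)\le C\rho^2r^{-2}|y|^2$.

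**Lemma 5 (Upper bound for jittered sampling).** *For all $f\in\mathcal F$ and $1\le\mu\le\lambda$, jittered sampling satisfies*

$$\mathbb Ef(\bar X_{(\mu)})\le C\big(\rho^2\mu^{-1-1/d}+\rho^{2(\alpha-1)}\big).$$

*Proof.* If $\rho>c_0$, the claim follows from $f\le4L$. Otherwise consider the points in $B(0,r_1)$. Let $A$ be the $\mu$ best, $A_0$ those with $|y|\le r$, and $A_1$ those with $F\le r$. Let $N_\delta$ be the number of points with $\big||y|-r\big|\le\delta$.

The sets $A$ and $A_1$ are nested, and $\#(A_0\triangle A_1)\le N_\delta$ by (10). So $\#(A\triangle A_0)\le|\#A_0-\mu|+2N_\delta$, and

$$\Big|\sum_Ay\Big|\le\Big|\sum_{A_0}y\Big|+Cr\big(|\#A_0-\mu|+2N_\delta\big).$$

Only cells meeting the bounding spheres contribute to the variances of the counts. Hence

$$\mathbb E(\#A_0-\mu)^2\le Cr^{d-1},\qquad \mathbb EN_\delta^2\le C(r^{d-1}+r^{2d-2}\delta^2).$$

The sum over $A_0$ has mean zero. Each interior cell contributes $O(1)$ to its variance, and each boundary cell contributes $O(r^2)$. Altogether $\mathbb E|\sum_Ay|^2\le C(r^{d+1}+r^{2d}\delta^2)$. Multiply by $C\rho^2r^{-2}\mu^{-2}$. ∎

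### 5.2 Lower bound

**Lemma 6 (Lower bound for every design).** *There is a probability distribution $\pi$ on $\mathcal F$ such that, for all $1\le\mu\le\lambda$ and every list of $\lambda$ points in $B(0,1)$,*

$$\int f(\bar X_{(\mu)})\,d\pi(f)\ge c\big(\rho^2\mu^{-1-1/d}+\rho^{2(\alpha-1)}\big).$$

*Proof.* Fix a unit vector $u$. Draw $(x^\star,H)$ uniformly from $B(0,r_0)\times\mathcal U$. With equal probabilities, choose $|x-x^\star|_H^2$, $f_{x^\star,u}$ or $f_{x^\star,-u}$. This defines $\pi$. Call the integral in the statement $\mathcal R$.

*The selection radius.* The number of points in $B(\theta,t)$ has integral $\lambda\operatorname{vol}B(0,t)$ over $\theta$. By Markov's inequality, $\operatorname{vol}\{R\le t\}\le\operatorname{vol}B(0,t/\rho)$. Hence the set

$$\mathcal G=\{\theta\in B(0,r_0/2):R(\theta)>r_0\rho/4\}$$

has volume at least $c$.

*The bias.* For $\theta\in B(0,r_0/2)$ put $\Psi_\pm(\theta)=\theta\mp\zeta(R(\theta))$, with $\zeta$ as in Lemma 4. These maps are injective and Lipschitz, have Jacobian at least $2^{-d}$, and take values in $B(0,r_0)$.

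The sublevel set of $f_{\Psi_\pm(\theta),\pm u}$ at level $R(\theta)^2$ is exactly the part of $B(\theta,R(\theta))$ in the domain. So for almost every $\theta$, its $\mu$ best points are the $\mu$ nearest neighbours of $\theta$. The error of their mean is $e(\theta,I)\pm\zeta(R(\theta))$. Since $|e+\zeta|^2+|e-\zeta|^2\ge2|\zeta|^2$ and $R\le2$, a change of variables gives

$$\mathcal R\ge c\int_{B(0,r_0/2)}R(\theta)^{2(\alpha-1)}\,d\theta\ge c\rho^{2(\alpha-1)}.\tag{11}$$

*The irregularity.* Suppose first that $R>r_0/20$ somewhere in $B(0,r_0/2)$. As $R$ is $1$-Lipschitz, (11) gives $\mathcal R\ge c$, and the lemma follows.

Otherwise all balls $B(\theta,10R(\theta))$ with $\theta\in\mathcal G$ lie in $B(0,r_0)$. Vitali's covering lemma gives a disjoint subfamily whose centres $\theta_j$ satisfy $\sum_jR(\theta_j)^d\ge c$. Apply Theorem 1 to each of these balls. The quadratic part of $\pi$ gives

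$$\mathcal R\ge c\sum_jR(\theta_j)^{d+2}\mu^{-1-1/d}\ge c\rho^2\mu^{-1-1/d}.$$

Together with (11), this proves the lemma. ∎

We can now state the main result.

**Theorem 2.** *Let $d\ge2$, $\alpha>2$ and $M>0$. For all $1\le\mu\le\lambda$,*

$$\inf_{\text{designs}}\ \sup_{f\in\mathcal F}\ \mathbb Ef(\bar X_{(\mu)})\ \asymp\ \Big(\frac\mu\lambda\Big)^{2/d}\mu^{-1-1/d}+\Big(\frac\mu\lambda\Big)^{2(\alpha-1)/d}.$$

*The minimum over $\mu$ has order $\lambda^{-\gamma(d+1)}$. Jittered sampling attains it with $\mu\asymp\lambda^{2(\alpha-2)/(d+2\alpha-3)}$.*

*Proof.* The upper bound is Lemma 5. For the lower bound, apply Lemma 6 to each realization of the design and use Fubini's theorem. The first term decreases with $\mu$ and the second increases. They balance at the stated value. ∎

**Remark 2 (Comparison with [1]).** For $\alpha=3$, the best design improves the exponent $4/(d+2)$ by exactly

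$$\frac{8}{d(d+2)(d+3)}.$$

No lattice, scrambled net, mirrored sample or rescaled design in the domain can gain more with equal weights. In the plane, where the bound of [1] only matches random search, the optimal rate is $\lambda^{-6/5}$.

**Remark 3 (Does more smoothness help?).** For $\alpha=3$, the function $f=f_{x^\star,u}$ solves $|x-x^\star-\kappa fu|^2=f$. It is real analytic, and strongly convex for small $\kappa$. So the lower bound $\lambda^{-4(d+1)/(d(d+3))}$ already holds on a fixed finite-dimensional family of analytic, strongly convex functions.

## 6 Handling rank-dependent weights

We now consider $\bar X_w=\sum_iw_iX_{(i)}$, with deterministic weights $w_i\ge0$ that sum to $1$.

### 6.1 Independent samples

**Proposition 1.** *Let $d\ge3$, and let the points be independent and uniform in $B(0,1)$. There is $f\in\mathcal F$ such that $\mathbb Ef(\bar X_w)\ge c\lambda^{-\gamma(d)}$ for all $\lambda$ and all such weights.*

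*Proof.* Take $f=f_{x^\star,u}$ with $x^\star=-\zeta(1)$. Its sublevel balls are nested, and the one at level $1$ is $B(0,1)$. So $S=\sqrt{f(X)}$ satisfies $\mathbb P(S\le s)=s^d$ and $\mathbb E[(X-x^\star)1_{S\le s}]=s^d\zeta(s)$ for $s\le1$. Differentiating gives

$$\mathbb E[X-x^\star\mid S=s]=\Big(1+\frac{\alpha-1}d\Big)\zeta(s).$$

Given $S=s$, the point lies on a sphere of radius $s$, and its mean is within $s/2$ of the centre. Its total variance is therefore at least $3s^2/4$.

Given all the values of $f$, the ranked points are independent. Markov's inequality gives $\mathbb P(S_{(i)}^d\le i/(2\lambda))\le1/2$. The bias–variance decomposition and Jensen's inequality now yield

$$\mathbb Ef(\bar X_w)\ge c\sum_iw_i^2(i/\lambda)^{2/d}+c\Big(\sum_iw_i(i/\lambda)^{(\alpha-1)/d}\Big)^2 .$$

Let $m=\lceil\lambda^{2(\alpha-2)/(d+2\alpha-4)}\rceil$. If $\sum_{i\le m}w_i\ge1/2$, the first term is at least $c(m/\lambda)^{2/d}/m$, by the Cauchy–Schwarz inequality and $\sum_{i\le m}i^{-2/d}\le Cm^{1-2/d}$. Otherwise the second term is at least $c(m/\lambda)^{2(\alpha-1)/d}$. Both have order $\lambda^{-\gamma(d)}$. ∎

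### 6.2 Stratified samples

Fix a smooth nonincreasing function $\omega$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Take $w_i$ proportional to $\omega\big((i-\frac12)/\mu\big)$.

**Theorem 3.** *Let $d\ge2$. With these weights and the stratified design of degree $s=\lfloor d/2\rfloor$, for all $f\in\mathcal F$ and $1\le\mu\le\lambda$,*

$$\mathbb Ef(\bar X_w)\le C\big(\rho^2\mu^{-2-1/d}+\rho^{2(\alpha-1)}\big).$$

*The choice $\mu\asymp\lambda^{2(\alpha-2)/(2d+2\alpha-3)}$ gives regret $O(\lambda^{-\gamma(2d+1)})$. On the quadratic functions in $\mathcal F$, the choice $\mu=\lfloor c_0^d\lambda\rfloor$ gives $O(\lambda^{-2-1/d})$.*

*Proof.* As before, we may assume $\rho\le c_0$ and use the normalization of Section 5.1. Put $Z=\sum_i\omega\big((i-\frac12)/\mu\big)y_{(i)}$. The coefficients sum to at least $\mu/2$. So all the claims follow from

$$\mathbb E|Z|^2\le C(r+r^{2d}\delta^2).\tag{12}$$

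*Ranking by the norm.* Let $\prec$ order $\mathbb R^d$ by norm, with ties broken lexicographically. Let $Z_0$ be the same sum for this ranking. Put

$$K(y',y)=1_{y'\prec y}+\tfrac12\,1_{y'=y},\qquad\text{so that}\qquad K(y,y')+K(y',y)=1.$$

For a cell $Q$, let $\eta_Q$ be the counting measure of its block minus $\mathfrak m|_Q$. These signed measures are independent, centred and of bounded variation. They annihilate polynomials of degree at most $s$. Put $\eta=\sum_Q\eta_Q$ and $\Delta(y)=\int K(y',y)\,d\eta(y')$.

A sample point $y$ of rank $i$ satisfies $i-\frac12=|y|^d+\Delta(y)$. Set $g_0(y)=\omega(|y|^d/\mu)\,y$ and $g_1(y)=\omega'(|y|^d/\mu)\,y$. Taylor's formula gives, with sums over sample points,

$$Z_0=\sum_yg_0(y)+\frac1\mu\sum_yg_1(y)\Delta(y)+O\Big(\frac r{\mu^2}\sum_{|y|\le r+C_0}\Delta(y)^2\Big).\tag{13}$$

Since $g_0$ is odd, the first term equals $\sum_Q\int g_0\,d\eta_Q$. The derivatives of $g_0$ of order $s+1$ are $O(r^{-s})$, so each of the $O(r^d)$ nonzero summands is $O(r^{-s})$. The second moment of this term is $O(r^{d-2s})=O(r)$.

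For the second term, $g_1$ is odd and $\Delta$ is radial almost everywhere, so $\int g_1\Delta\,d\mathfrak m=0$. Hence

$$\sum_yg_1(y)\Delta(y)=\sum_{Q,Q'}U_{QQ'},\qquad U_{QQ'}=\iint g_1(y)K(y',y)\,d\eta_{Q'}(y')\,d\eta_Q(y).$$

The term $U_{QQ'}$ vanishes unless $Q$ meets $B(0,r)$ and the ranges of the norm on $Q$ and $Q'$ overlap. This leaves $O(r^{2d-1})$ pairs, each with $|U_{QQ'}|\le Cr$. For $Q\ne Q'$, the term has mean zero given either block. Terms from different unordered pairs are therefore orthogonal, and the off-diagonal sum has second moment $O(r^{2d+1})$.

On the diagonal, $\iint K\,d\eta_Q\,d\eta_Q=\frac12\eta_Q(Q)^2=0$. As $g_1$ is $C$-Lipschitz, $U_{QQ}=O(1)$, and the diagonal sum is $O(\mu)$. So the second term of (13) has second moment $O(r)$.

For the remainder, condition on the block containing $y$. Then $\Delta(y)$ is a bounded term plus a sum of $O(r^{d-1})$ independent, bounded, centred terms. Hence $\mathbb E\Delta(y)^4\le Cr^{2d-2}$. By Minkowski's inequality, the remainder has $L^2$ norm $O(r\mu^{-2}\cdot\mu\, r^{d-1})=O(1)$. We conclude that $\mathbb E|Z_0|^2\le Cr$.

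*Ranking by $f$.* Among the points of $B(0,r_1)$, pass from one ranking to the other by adjacent transpositions, one for each inverted pair. Transposing $y$ and $y'$ changes the sum by at most $C|y-y'|/\mu$. Pairs within a cell thus contribute $O(1)$ in total.

By (10), an inverted pair satisfies $\big||y|-|y'|\big|\le2\delta$. Let $I_{QQ'}\le n^2$ count the pairs in $B(0,r_1)$ with this property and with $y\in Q$, $y'\in Q'$. Put $I=\sum_{Q\ne Q'}I_{QQ'}$. Then

$$|Z-Z_0|\le C+CrI/\mu.$$

Given the block in $Q$, the expectation of $\sum_{Q'\ne Q}I_{QQ'}$ is at most $p:=Cr^{d-1}\delta$. Expand $I^2$ according to whether two pairs of cells share zero, one or two cells. This gives

$$\mathbb EI^2\le C(\mu^2p^2+\mu p^2+\mu p)\le C(\mu^2p^2+1).$$

Hence $\mathbb E|Z-Z_0|^2\le C(1+r^{2d}\delta^2)$, which proves (12). ∎

**Remark 4 (Why are both changes needed?).** Stratification removes the leading noise from the interior of the selected region, and smooth weights remove it from the boundary. By Theorem 2, no design reaches the rate of Theorem 3 with equal weights. By Proposition 1, no nonnegative weights reach it with independent uniform samples when $d\ge3$.

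## 7 Conclusion

On the perturbed quadratics of [1], in fixed dimension $d\ge2$, the best design raises the worst-case exponent of $\mu$-best averaging from $\gamma(d)$ to exactly $\gamma(d+1)$. The obstruction is an irregularity of nearest-neighbour centroids that every point set has. Smooth rank weights with a suitable stratified design raise the exponent to at least $\gamma(2d+1)$.

### Further work

We have not proved that $\gamma(2d+1)$ is optimal over all designs and weights. Theorem 2 does not cover rules that choose $\mu$ from the observed ranking, such as the convex hull rule of [1, 2]. The dependence of the constants on the dimension also remains to be determined.
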